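# A cube-root law for the fixed-step gradient descent akin method with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient descent akin method combines the normalized gradients of the objective and of a logarithmic barrier with a weight $\zeta<1$. Its original analysis is in continuous time, and the bounds do not involve the number $m$ of constraints. We analyze the method as implemented, with a fixed step length $h$ and termination at the first constraint violation. We consider smooth convex problems with uniformly bounded data, an objective gradient bounded away from zero, and a start well inside the feasible set. For $h\le c\sqrt{1-\zeta}$, the objective error is $O(\sqrt{1-\zeta}+(mh)^{1/3})$. Linear programs in at most three variables show that both terms are sharp when $m$ is large. Consequently, if $\log m\ge\log^3(1/\delta)$, the best fixed parameters need $\Theta(m\delta^{-4})$ iterations in the worst case to guarantee error $\delta$. With a power barrier in place of the logarithm, $O(\delta^{-3}\log m)$ iterations suffice.

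## 1 Introduction

We study how accurately the gradient descent akin method of Chen, Chen and Bletzinger [1] solves the problem

$$
\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m. \tag{1}
$$

Let $s_i=-g_i$ be the slacks, $\Omega$ the feasible set, and $\Omega_-$ the set where all slacks are positive. With the barrier $\Phi=-\sum_i\log s_i$, put

$$
G=\nabla\Phi,\qquad u=\frac{\nabla f}{|\nabla f|},\qquad v=\frac{G}{|G|},\qquad \mathbf s_\zeta=-u-\zeta v,\qquad \epsilon=1-\zeta .
$$

Here $\zeta\in[0,1)$, and $v=0$ if $G=0$.

The theory in [1] concerns the flow $\dot x=\mathbf s_\zeta$. It reaches the boundary, or a prescribed level of $\Phi$, in time $O(1/\epsilon)$. At that point the angle $\theta$ between $u$ and $v$ satisfies $\cos\theta\le-\zeta$. Neither statement involves $m$. The computations in [1], with up to 48141 constraints, use the iteration

$$
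x_{k+1}=x_k+h\,\mathbf e(x_k),\qquad \mathbf e=\mathbf s_\zeta/|\mathbf s_\zeta|, \tag{2}
$$

with $h$ and $\zeta$ fixed. Its analysis is left open there. We determine how much of the continuous theory survives in (2) when there are many constraints.

### 1.1 Main results

An iterate is *accepted* if it lies in $\Omega_-$. The method stops at the first rejected iterate and returns the last accepted one, $x^\sharp$. The error of a point is $\Delta(x)=f(x)-\min_\Omega f$.

Fix a number $K$ larger than a suitable absolute constant. Let $\mathcal P_m$ be the class of problems (1), in any dimension, with at most $m$ constraints and an initial point $x_0$, such that:

- **(H1)** $f$ and all $g_i$ are convex and $C^2$ on $\mathbb R^n$, and $\operatorname{diam}\Omega\le K$;
- **(H2)** on $\Omega$, $1/K\le|\nabla f|\le K$ and $|\nabla g_i|,\ \|\nabla^2f\|,\ \|\nabla^2g_i\|\le K$;
- **(H3)** $s_i(x_0)\ge1/K$ for all $i$.

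The letters $c,C$ denote positive constants that depend only on $K$. In the examples they are absolute. We write $\asymp$ for equality up to such constants, and a prime marks a value at the next iterate.

If $h\le\sqrt\epsilon/K^2$, then on $\mathcal P_m$ (Theorem 1)

$$
\Delta(x^\sharp)\le C\big(\sqrt\epsilon+(mh)^{1/3}\big). \tag{3}
$$

The main result is a converse (Theorem 2). Let $\delta$ be small and $\log m\ge\log^3(1/\delta)$. If $\epsilon\ge\delta^2$ or $mh\ge C\delta^3$, then some linear program in $\mathcal P_m$, in at most three variables, has $\Delta(x^\sharp)\ge\delta$. Thus (3) cannot be improved in this range, and the best fixed parameters need $\Theta(m\delta^{-4})$ iterations on $\mathcal P_m$ (Corollary 1). For each fixed $\eta\in(0,\frac12]$, a number of constraints polynomial in $1/\delta$ already forces $cm\delta^{-4+\eta}$ iterations.

The factor $m$ comes from the logarithm. With the barrier $\sum_i s_i^{-\log(3m)}$, the second term in (3) becomes $\sqrt{h\log(3m)}$ (Theorem 3).

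### 1.2 Organization of paper

Section 2 reviews earlier work. Section 3 explains the exponent and gives two planar examples. Section 4 proves the upper bound, and Sections 5 and 6 prove the lower bound. Section 7 treats the power barrier, and Section 8 concludes.

## 2 Related works

### 2.1 The gradient descent akin method

The closest work is [1], whose experiments show zigzagging near the boundary. Practical variants and applications are developed in [2]. We know of no earlier sharp bound for (2) in terms of the number of constraints.

### 2.2 Gradient methods on barrier functions

Hinder and Ye [3] show that constant-step gradient descent on $f+\mu\Phi$ can need exponentially many iterations in $1/\mu$ if starts very near the boundary are allowed. They note that a better constant-step analysis must keep all iterates away from the boundary. They, and Usmanova et al. [4], obtain polynomial bounds by adapting the step to the slacks. Theorem 1 controls the slacks of (2) without adapting the step.

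For linear $f$, the monotone quantity we use is an instance of the descent property behind dual space preconditioning [5]. Aggregating $m$ functions at the cost of a factor $\log m$, as in Section 7, is a classical idea [6].

### 2.3 Lower bounds for interior-point methods

Powell [7] showed that Karmarkar's algorithm can need a number of iterations proportional to $m$ in fixed dimension. Deza, Nematollahi and Terlaky [8] bend the central path by repeating constraints, and we borrow that device. Widely separated scales also underlie [9]. These results concern Newton-type methods. Our polytopes have bounded diameter and contain a ball of fixed radius.

### 2.4 Zigzagging

Zigzagging towards a nonoptimal point goes back to Wolfe [10]. Mascarenhas [11] exhibits it for affine scaling with long steps. The two-step oscillation of normalized gradient descent is analyzed in [12]. Here the oscillation starts when $h$ is only of order $\delta$ times the distance to the boundary, and the main task is to reach such a place from deep inside $\Omega$.

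## 3 Preliminary studies and intuition

### 3.1 A monotone quantity

Put $\rho=|u+v|$ and

$$
V=-\langle\mathbf s_\zeta,G\rangle=\zeta|G|+\langle u,G\rangle=|G|\left(\tfrac12\rho^2-\epsilon\right). \tag{4}
$$

If $f$ is linear and $G\neq0$, then $\dot V=-\langle\mathbf s_\zeta,\nabla^2\Phi\,\mathbf s_\zeta\rangle\le0$ along the flow. Initially $V=O(m)$.

This suggests the following picture, which is motivation only. At error $\delta$, the quantity $\rho$ can be of order $\delta$. If $V$ has hardly decreased, then $|G|\approx m/\delta^2$, and the boundary can be as close as $\delta^2/m$. One step can turn $v$ by about $h|G|$. The iteration becomes unstable when this exceeds $\rho$, that is, when $mh\gtrsim\delta^3$.

### 3.2 Two planar examples

**Lemma 1.** *(i) Suppose that $h\le\sqrt\epsilon/K^2$ or that $f$ is linear. On $\mathcal P_m$, every accepted step decreases $f$, and there are at most $2K^3/(h\sqrt\epsilon)$ such steps.*

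*(ii) If $0<\zeta<1$ and $h\le1$, some problem in $\mathcal P_1$ has at least $\lfloor1/(3h\sqrt\epsilon)\rfloor$ accepted steps.*

*Proof.* (i) Since $|\mathbf s_\zeta+u|\le\zeta$, we have $-\langle u,\mathbf e\rangle\ge\sqrt{1-\zeta^2}\ge\sqrt\epsilon$. By Taylor's formula, an accepted step lowers $f$ by at least $h\sqrt\epsilon/(2K)$. Also $\Delta\le K^2$ on $\Omega$.

(ii) For $x=(y,z)$, take $f=z$ and

$$
g=\tfrac12\kappa_1y^2-\kappa_2z-1+(|x|^2-1)_+^3,\qquad \frac{\kappa_1}{\kappa_2}=\frac{2\sqrt{1-\zeta^2}}{h\zeta^2},\qquad \max(\kappa_1,\kappa_2)=\tfrac12 .
$$

The feasible set lies in $\{|x|\le2\}$. In the unit disc, at $y=\pm\zeta h/2$, we have $\mathbf e=(\mp\zeta,-\sqrt{1-\zeta^2})$. Starting from $(\zeta h/2,0)$, the iterates alternate between these two lines and are accepted while $z\ge-\frac12$. ∎

We shall often build orbits backwards. Suppose that $\mathbf e$ is continuous on a compact convex set $Q\subset\Omega_-$, and that $x\mapsto\bar x-h\mathbf e(x)$ maps $Q$ into itself. By Brouwer's theorem, $Q$ contains a *predecessor* of $\bar x$, that is, a point whose next iterate is $\bar x$.

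**Lemma 2.** *There are absolute constants $c,C$ with the following property. Let $\delta\le c$ and $m\ge C\delta^{-2}$. If $\epsilon\ge\delta^2$ or $mh\ge C$, some planar linear program in $\mathcal P_m$ has $\Delta(x^\sharp)\ge\delta$.*

*Proof.* Minimize $z$ subject to $s:=z+\delta y\ge0$, $y\le1$, $z\le2$, and $m-3$ copies of $y\ge-4$. The optimal value is $-\delta$.

Consider points of $\Omega_-$ with $y\le\frac12$, $z\le1$ and $s\ge C_0/m$. The repeated constraint contributes to $-G$ a vector of length at least $(m-3)/5$ in the direction $(1,0)$. The others contribute at most $2m/C_0+3$. For large $C_0$ and $m$, the vector $-v$ is within $\frac1{10}$ of $(1,0)$. So a step from such a point lowers $s$ by at least $h/2$.

Suppose $\epsilon\ge\delta^2$. Then $\langle\nabla s,\mathbf s_\zeta\rangle\le-1+\zeta\sqrt{1+\delta^2}\le-\delta^2/2$ everywhere, so every step lowers $s$ by at least $h\delta^2/4$. Start at $(-3,1)$. By induction, the accepted steps have total length at most $2+4C_0/(m\delta^2)\le3$. Hence $x^\sharp$ has $y\le0$, and therefore $z>0$.

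Suppose $mh\ge2C_0$. The successor of $(0,\min\{h/2,1/8\})$ is rejected, and we take this point as $x^\sharp$. While the earliest point $\bar x$ constructed so far has $s(\bar x)<\frac18$, add a predecessor from

$$
Q=\{x:\ |x-\bar x|\le h,\ s(x)\ge s(\bar x)\}.
$$

This is needed only if $h<\frac14$. Each predecessor raises $s$ by at least $h/2$, so all these sets lie within distance $\frac12$ of $x^\sharp$, where the estimate above holds. We end at an initial point whose slacks are at least $\frac18$. ∎

## 4 Global behavior of the fixed-step iteration

Besides $V$, we use the excess of the barrier,

$$
E(x)=\Phi(x)-\inf\{\Phi(y):\ y\in\Omega_-,\ f(y)\le f(x)\}\ge0 .
$$

**Lemma 3.** *For a problem in $\mathcal P_m$ and $x\in\Omega_-$, the following hold.*

*(i) If $G\ne0$, then $\Delta(x)\le K^2(\rho+m/|G|)$.*

*(ii) $V\le\rho|G|$ and $E\le K\rho|G|$.*

*(iii) If $h(m+|G(x)|)\le c$, then the closed ball of radius $h$ about $x$ lies in $\Omega_-$, and $\|\nabla^2\Phi\|\le C(m+|G(x)|)^2$ on it.*

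*Proof.* For $y\in\Omega$, convexity of the $g_i$ gives

$$
\langle G,x-y\rangle\ge\sum_i\frac{s_i(y)}{s_i(x)}-m. \tag{5}
$$

For a minimizer $x^*$, this gives $\langle v,x-x^*\rangle\ge-m/|G|$. Adding $\langle u,x-x^*\rangle\ge\Delta(x)/K$ proves (i).

The first bound in (ii) follows from (4) and $\rho\le2$. If $f(y)\le f(x)$, then $\langle u,x-y\rangle\ge0$. Hence $\Phi(x)-\Phi(y)\le|G|\langle u+v,x-y\rangle\le K\rho|G|$.

Taking $y=x_0$ in (5) gives $\sum_i1/s_i\le K^2(m+|G|)$. The slacks are $K$-Lipschitz on $\Omega$, so under the hypothesis of (iii) each keeps at least half its value on the ball. Finally, $\|\nabla^2\Phi\|\le\sum_i(K^2/s_i^2+K/s_i)$. ∎

Since $\big||\mathbf s_\zeta|-\rho\big|\le\epsilon$, formula (4) also shows that if $\epsilon\le\rho^2/4$, then

$$
V\ge\tfrac14\rho^2|G|,\qquad \tfrac12\rho\le|\mathbf s_\zeta|\le\tfrac32\rho,\qquad \langle G,\mathbf e\rangle\le-\tfrac16\rho|G|. \tag{6}
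$$

**Theorem 1.** *Suppose that $h\le\sqrt\epsilon/K^2$ or that $f$ is linear. Then the method stops on every problem in $\mathcal P_m$, and (3) holds.*

*Proof.* The method stops by Lemma 1. Put $\delta=\Delta(x^\sharp)\le K^2$, so that $\Delta\ge\delta$ at all accepted iterates. Assume that

$$
\delta\ge A\big(\sqrt\epsilon+(mh)^{1/3}\big).
$$

We shall choose $\kappa$, then $B=2K^2(1+\kappa K)$, and finally a large $A$, all depending only on $K$. Put $W=V+\kappa E$. By Lemma 3(ii),

$$
W\le(1+\kappa K)\rho|G|. \tag{7}
$$

Since $|G(x_0)|\le K^2m$, we have $W(x_0)\le Bm$. We claim that if an accepted iterate $x$ has $W\le Bm$, then $x'$ is accepted and $W'\le Bm$. This contradicts termination.

*Case 1: $\rho|G|\ge m$.* Here $|G|\ge m/2$, and Lemma 3(i) gives $\delta\le2K^2\rho$. So (6) applies, and $|G|\le4Bm/\rho^2$. Therefore

$$
h|G|\le CBA^{-3}\rho . \tag{8}
$$

By Lemma 3(iii), $x'$ is accepted. Moreover $G'-G=hH\mathbf e$, where the averaged Hessian $H$ is positive semidefinite and $\|H\|\le C|G|^2$. From $|G'|\le|G|+\langle v,G'-G\rangle+|G'-G|^2/(2|G|)$ we get

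$$
V'-V\le-\langle\mathbf s_\zeta,G'-G\rangle+\frac{|G'-G|^2}{2|G|}+\langle u'-u,G'\rangle .
$$

Since $|H\mathbf e|^2\le\|H\|\langle\mathbf e,H\mathbf e\rangle$, the first two terms add up to at most

$$
-h\langle\mathbf e,H\mathbf e\rangle\big(|\mathbf s_\zeta|-Ch|G|\big),
$$

which is nonpositive by (6) and (8). The last term equals

$$
|G|\langle u'-u,u+v\rangle+\tfrac12|G||u'-u|^2+\langle u'-u,G'-G\rangle .
$$

We have $|u'-u|\le Ch$ and $h\le2h|G|\le\rho$. Hence $V'-V\le C_1h\rho|G|$, with $C_1$ independent of $\kappa$, $B$ and $A$.

On the other hand $f(x')\le f(x)$, so (6) and (8) give

$$
E'-E\le\Phi'-\Phi\le-\tfrac16h\rho|G|+Ch^2|G|^2\le-\tfrac18h\rho|G| .
$$

With $\kappa=8C_1$ we obtain $W'\le W$.

*Case 2: $\rho|G|<m$.* Lemma 3(i) gives $m+|G|\le Cm/\delta$. Since $mh/\delta^2\le CA^{-3}$, Lemma 3(iii) shows that $x'$ is accepted. The quantity $\rho|G|=\big||G|u+G\big|$ changes by at most

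$$
2|G'-G|+|G||u'-u|\le Chm^2/\delta^2\le m .
$$

Now (7) gives $W'\le2(1+\kappa K)m\le Bm$. ∎

**Remark 1.** The cube root can be sharp only if $m$ grows as the error decreases. Indeed, under the hypotheses of Theorem 1 we also have $\Delta(x^\sharp)\le C\sqrt\epsilon+\exp(Cm)\sqrt h$.

To see this, note that $\hat x=x^*+\frac{\delta}{2K^2}(x_0-x^*)$ satisfies

$$
\Delta(\hat x)\le\delta/2,\qquad s_i(\hat x)\ge r:=\delta/(2K^3). \tag{9}
$$

In Case 1, comparison with $(x+\hat x)/2$ gives $Cm\ge E\ge\sum_i\log\frac{s_i+r}{2s_i}$. Hence $|G|\le\exp(Cm)/\delta$. If $\delta\ge A\sqrt\epsilon+\exp(Am)\sqrt h$, then $h|G|/\rho$ is small in Case 1 and $mh/\delta^2$ is small in Case 2. The rest of the proof is unchanged.

## 5 Local analysis near an edge

In this section $x=(y,w,z)$, $f=z$, $\epsilon\le\delta^2$, and $\delta$ is sufficiently small. We call $\nabla s_i/s_i$ the *force* of a constraint. The forces add up to $-G$. If $-G$ is a positive multiple of $(a,-\xi,1)$, then

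$$
\mathbf e=\frac{(a,-\xi,-\gamma)}{\ell},\qquad \gamma=\frac{\sqrt{1+a^2+\xi^2}}{\zeta}-1,\qquad \ell=\sqrt{a^2+\xi^2+\gamma^2}. \tag{10}
$$

With $R^2=a^2+\xi^2$, we have

$$
\tfrac12R^2-\tfrac18R^4\le\gamma\le\zeta^{-1}\left(\epsilon+\tfrac12R^2\right). \tag{11}
$$

Two of the constraints are the *walls*

$$
z+\delta y\pm bw\ge0,
$$

where $b$ is a small absolute constant chosen in Lemma 4. They meet in an edge of slope $\delta$.

Assume that the remaining constraints are linear, independent of $w$, and strictly satisfied on the ball $U=\{|x|\le\delta^{-11}h\}$. Write their total force as $h^{-1}\nu\,(\alpha,0,1)$, and assume that on $U$

$$
\Big|\frac{b^3\nu}{\delta}-1\Big|\le\delta,\qquad \Big|\frac{\alpha}{8\delta}-1\Big|\le\delta,\qquad |\nabla\log\nu|+|\nabla\log\alpha|\le\frac{\delta^{13}}h . \tag{12}
$$

Section 6 constructs such constraints. Introduce the scaled variables

$$
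\sigma=\frac{z+\delta y}h,\qquad p=\frac wh,\qquad t=\frac{b^2}\sigma,\qquad q=\frac{\sigma^2-b^2p^2}{2\sigma}=\frac{b^2}{2t}-\frac{tp^2}2 .
$$

A point of $U$ is accepted exactly when $\sigma>b|p|$. The walls exert the force $(hq)^{-1}(\delta,-tp,1)$. So (10) holds with

$$
a=\frac{\delta+\alpha q\nu}{1+q\nu},\qquad \xi=\frac{tp}{1+q\nu},
$$

and the iteration gives

$$
p'=(1-\Lambda)p,\qquad \sigma'=\sigma-\frac{\gamma-\delta a}{\ell},\qquad\text{where}\quad \Lambda=\frac{t}{(1+q\nu)\ell}. \tag{13}
$$

Put

$$
\sigma_*=2b^3/\delta,\qquad \chi=|\xi|/\ell=\Lambda|p|,\qquad D=\chi-2|p| .
$$

We say that an accepted point of $U$ *zigzags* if

$$
\sigma\le\sigma_*,\qquad \tfrac14\le|p|\le\tfrac34,\qquad |D|\le t .
$$

**Lemma 4.** *There is an absolute $b>0$ such that the following holds for small $\delta$. If $x$ zigzags and $x'\in U$, then $\sigma-\sigma'\ge c\delta$, and $x'$ either is rejected or zigzags.*

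*Proof.* The constants in this proof do not depend on $b$. By symmetry we may assume $p>0$. Then $(p,t)$ lies in the rectangle

$$
\tfrac14\le p\le\tfrac34,\qquad \delta/(2b)\le t\le4b .
$$

Regard $a,\xi,\gamma,\chi$ as functions of $(p,t)$ in this rectangle and of $(\alpha,\nu)$ in the range (12). There $-0.01\le q\nu\le1.01$. Hence

$$
a\asymp\delta,\qquad \xi\asymp\ell\asymp t,\qquad \gamma\asymp t^2,\qquad \delta a\le Cb^2t^2 .
$$

For small $b$, (13) gives $\sigma-\sigma'\asymp t$, which proves the first assertion.

The derivatives of $\log a$, $\log\xi$ and $\log\gamma$ with respect to $\log p$, $\log t$, $\log\alpha$ and $\log\nu$ are bounded. Also $a/\xi=(\delta+\alpha q\nu)/(tp)$, and $q$ decreases in $p$, so $\partial_p\log(a/\xi)\le-1/p$. From $\chi^{-2}=1+(a/\xi)^2+(\gamma/\xi)^2$ we obtain $1-Cb^2\le\chi\le1$ and

$$
\begin{gathered}
\partial_p\chi\ge c\,\delta^2/t^2-Ct^2,\\
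|\partial_p\chi|+|t\partial_t\chi|+|\alpha\partial_\alpha\chi|+|\nu\partial_\nu\chi|\le C(\delta^2/t^2+t^2)\le Cb^2 .
\end{gathered} \tag{14}
$$

Suppose that $x'$ is accepted. We have $|p'|=\chi-p=(\chi+D)/2\in[\frac14,\frac34]$, and so $t<t'<4b$. The identity $t'-t=tt'(\sigma-\sigma')/b^2$ first gives $t'\le Ct$ and then

$$
t'-t\asymp t^3/b^2 . \tag{15}
$$

Next, $|p'|-p=D$ and $D'=\chi'-\chi-D$. Apply the mean value theorem to $\chi'-\chi$, changing first $p$, then $t$, then $(\alpha,\nu)$. By (12), (14) and $|D|\le t$,

$$
|D'|\le t-c\frac{\delta^2}t+C\frac{\delta^2}{t^3}(t'-t)+C\big(t^3+t'(t'-t)+\delta^{13}\big).
$$

By (15), the last term is at most $(t'-t)/2$ once $b$ is small. This fixes $b$.

If $t\le\sqrt\delta$, the third term is at most $C\delta^2/b^2$, and the second term absorbs it. If $t\ge\sqrt\delta$, the third term is at most $C\sqrt\delta\,(t'-t)\le(t'-t)/2$. In both cases $|D'|\le t'$. ∎

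The plane $w=0$ is invariant, and orbits in it never zigzag. We must therefore carry a small offset down from far above the edge.

**Lemma 5.** *Under (12), there is a point $X\in U$, with both wall slacks at least $\frac12\delta^{-6}h$, from which the method stops and returns a point of $U$.*

*Proof.* Constants may now depend on $b$. Every orbit below starts within $C\delta^{-7}h$ of the origin and is followed for at most $2\delta^{-10}$ steps, so it stays in $U$.

*Step 1: descent to the level $\sigma_*$.* The condition $|p|\le1$ is invariant, because $p'=p-\chi\operatorname{sign}p$ and $0\le\chi\le1$. On the convex set

$$
U_1=U\cap\{|p|\le1,\ \sigma\ge\sigma_*/2\}
$$

we have $q\nu\ge0.49$. Hence $3\delta\le a\le9\delta$ and $|\xi|\le C\delta$. By (11) and (13),

$$
\sigma-\sigma'\asymp\delta\quad\text{on }U_1. \tag{16}
$$

One step changes $\sigma$ by at most 2. So for $|p|\le1$ the condition $\sigma\le\sigma_*$ is invariant too.

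On $U_1$, the derivatives of $a,\xi,\gamma$ with respect to $x/h$ are $O(\delta)$, while $\ell\asymp\delta$ and $t=O(\delta)$. Thus $\mathbf e$ and $\Lambda$ are $C$-Lipschitz functions of $x/h$ there. Finally, at accepted points with $p=0$ and $\sigma\le\sigma_*$, we have $t\ge\delta/(2b)$, $1+q\nu\le3$ and $\ell\le9\delta$. Since we may take $b\le1/162$, such points satisfy

$$
\Lambda\ge3 . \tag{17}
$$

*Step 2: a planar orbit that avoids $\Lambda=1$.* On the line $y=w=0$ we have $\Lambda\ge3$ at $\sigma=\sigma_*$ and $\Lambda\le\frac12$ at $\sigma=\delta^{-2}$. Choose a point between them with $\Lambda=1-\delta^8$.

Extend it backwards, applying Brouwer's theorem to discs of radius $h$ in the plane $w=0$, until $\sigma\ge\delta^{-6}$. Extend it forwards until $\sigma\le\sigma_*-1$. By (16), the resulting orbit has $k_0\le C\delta^{-7}$ steps.

For $p=0$ and fixed $(\alpha,\nu)$, both $q$ and $\ell$ increase with $\sigma$. So along this orbit

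$$
\log\Lambda'-\log\Lambda\ge\log(\sigma/\sigma')-C\delta^{13}\ge c\delta^7 .
$$

Therefore $|1-\Lambda|\ge\delta^8$ at all of its points.

*Step 3: growth of an offset.* Give the first point of this orbit an offset $p_0\in[0,\exp(-\delta^{-8})]$. For $k_0$ steps, the perturbed orbits stay within scaled distance $C^{k_0}\exp(-\delta^{-8})\le\delta^9$ of the planar one. They satisfy $|1-\Lambda|\ge\delta^8/2$ during this time, and $\sigma\le\sigma_*$ from step $k_0$ on. For the largest offset, (13) gives

$$
|p_{k_0}|\ge\exp(-\delta^{-8})(\delta^8/2)^{k_0}\ge\exp(-2\delta^{-8}).
$$

If one of these orbits stops within $k_0+\lceil\delta^{-10}\rceil$ steps, we are done. Otherwise they all depend continuously on $p_0$ up to that time. The orbit with the largest offset cannot have $\Lambda\ge2+\delta$ at every step from $k_0$ to that time, since $|p|$ would exceed 1. The planar orbit satisfies (17) at all these steps. By the intermediate value theorem, some orbit contains a point with $\sigma\le\sigma_*$ and $\Lambda=2+\delta$.

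At that point $\ell\ge t/7$, so $a/\ell\le Cb$ with an absolute $C$. Feasibility gives $|\xi|<b$, so (11) gives $\gamma/\ell\le3a+|\xi|\le2b$. Thus $\chi\ge0.9$ if $b$ was chosen small enough. Consequently $|p|=\chi/\Lambda\in[\frac14,\frac34]$ and $|D|=\delta|p|\le t$, so the point zigzags. By Lemma 4, the orbit stops within $C\delta^{-2}$ further steps. ∎

## 6 The lower bound for many constraints

The force required in (12) has size about $\delta/h$. We now produce it with only about $\delta^3/h$ constraints, along an orbit that starts deep inside $\Omega$. The orbit meets a succession of facets at smaller and smaller scales. Each turns it slightly, so that little of $V$ is lost.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $0<\delta\le c$, $1/\log(1/\delta)\le\eta\le\frac12$, and*

$$
m\ge\delta^{-C\eta^{-1}\log(1/\eta)} . \tag{18}
$$

*Let $h>0$ and $\zeta\in[0,1)$ satisfy $\epsilon\ge\delta^2$ or $mh\ge C\delta^{3-\eta}$. Then some linear program in $\mathcal P_m$, in at most three variables, has $\Delta(x^\sharp)\ge\delta$.*

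*Proof.* By Lemma 2, we may assume that $\epsilon\le\delta^2$, that $mh\ge C\delta^{3-\eta}$, and that $mh$ is bounded by an absolute constant.

*Step 1: the linear program.* Fix a small absolute constant $c_0$. Choose $\lambda\in[c_0\eta/2,c_0\eta]$ so that $J=\lambda^{-1}\log\frac1{32\delta}$ is an integer, and put $\vartheta=\lambda^2$. Since $h\le C/m$, condition (18) ensures that

$$
h\le\delta^{15}\vartheta^{2J}. \tag{19}
$$

Also $\vartheta\ge\delta$ for small $\delta$. For $0\le j\le J$, define the slopes

$$
a_j=\tfrac14\exp(-\lambda j),\qquad \beta_0=a_0,\qquad \beta_j=\tfrac12a_j(1-\lambda-a_j^2)\quad(j\ge1).
$$

Then $a_J=8\delta$, and the $\beta_j$ are decreasing and exceed $3\delta$. Define $N_j$ and $\mu_j$ by

$$
N_J=\frac{\delta}{b^3h},\qquad \frac{N_j}{N_{j-1}}=\frac{a_{j-1}-\beta_j}{a_j-\beta_j}=1+\frac{2(\exp\lambda-1)}{1+\lambda+a_j^2},
$$

with $\mu_0=N_0$ and $\mu_j=N_j-N_{j-1}$. By induction,

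$$
\sum_{i\le j}\mu_i(\beta_i,1)=N_j(a_j,1). \tag{20}
$$

For $j\ge1$ we have $\mu_j\asymp\lambda N_{j-1}$ and

$$
2\lambda-C(\lambda^2+\lambda a_j^2)\le\log(N_j/N_{j-1})\le2\lambda .
$$

Sum over $j$ and use $\sum_j\lambda a_j^2\le1$. For small $c_0$ this gives

$$
\delta^3/h\le N_0\le C\delta^{3-\eta}/h . \tag{21}
$$

Put $m_j=\lceil\mu_ja_j\vartheta^{2j}\rceil$ and $L_j=m_j/\mu_j$. By (19) and (21), the numbers being rounded are at least 1. Hence

$$
a_j\vartheta^{2j}\le L_j\le2a_j\vartheta^{2j}.
$$

The program minimizes $z$ subject to the two walls, the bounds $y\le2$ and $z\le1$, and $m_j$ copies of each *floor*

$$
s_j:=L_j+\beta_jy+z\ge0,\qquad j=0,\dots,J .
$$

A geometric sum gives $\sum_jm_j\le N_0$. By (21) there are at most $m$ constraints. The feasible set lies in $[-6,2]\times[-2/b,2/b]\times[-1,1]$ and contains $(2,0,-2\delta)$. Thus (H1) and (H2) hold, and by (19) every feasible point of $U$ has $\Delta\ge\delta$.

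By (20), the floors exert the force $N_J(8\delta,0,1)$ at the origin. By (19), $L_j\ge8\delta^{-14}h$. So on $U$ we have $s_j=L_j(1+O(\delta^3))$ and $|\nabla\log s_j|\le\delta^{14}/h$. The forces of the two bounds, and their derivatives, are $O(1)$ on $U$. Therefore (12) holds.

Let $X$ be the point given by Lemma 5. It remains to extend its orbit backwards to a point satisfying (H3).

*Step 2: the plan for the backward orbit.* Put $\beta_j^+=\frac12a_j(1-\lambda/2-a_j^2/4)$, and define the cones

$$
Q_j=\{(-\tau,w,z):\ \beta_j^+\tau\le z\le a_j\tau,\ |w|\le\delta\tau\}.
$$

A displacement in $Q_j$ increases each wall slack by at least $a_j\tau/8$. It increases the slack of every floor $i\ge\max(j,1)$ by at least

$$
\left(\tfrac14\lambda a_j+\tfrac38a_j^3\right)\tau . \tag{22}
$$

From now on $\tau=y(X)-y$ is the total backward displacement in $y$. Put $\tau_0=\frac12$, $\tau_j=\vartheta^{2j-1}$ for $1\le j\le J$, and $\tau_{J+1}=0$. We proceed in phases $j=J,J-1,\dots,0$. In phase $j$, while the earliest point $\bar x$ constructed so far has $\tau<\tau_j$, we add a predecessor from the compact convex set

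$$
\bar x+\big(Q_j\cap\{|x|\le h\}\big). \tag{23}
$$

We claim that every point $x$ of (23) lies in $\Omega_-$ and satisfies $G(x)\neq0$ and $-\mathbf e(x)\in Q_j$. Brouwer's theorem then provides the predecessor. It increases $\tau$ by at least $h/2$, so each phase ends.

*Step 3: proof of the claim.* The difference $x-X$ is a sum of vectors from cones $Q_k$ with $k\ge j$, and $\tau\le\tau_j+h$. Therefore

$$
|s_i(x)-s_i(X)|\le a_i\tau\qquad(i\le j). \tag{24}
$$

We estimate four groups of constraints. The estimates also show that all slacks are positive.

*(a) Floors $i<j$.* By (24) and $\tau\le2\vartheta^{2j-1}$, we have $s_i=L_i(1+O(\vartheta))$. Their forces equal those at the origin up to a factor $1+O(\vartheta)$.

*(b) Floor $j$.* Let $j\ge1$. At the start of phase $j$ we have $\tau\le2\tau_{j+1}$, so $s_j\ge L_j(1-C\vartheta)$ by (24). This persists during the phase by (22). Hence $0<m_j/s_j\le(1+C\vartheta)\mu_j$. For $j=0$, (24) gives $L_0/3\le s_0\le2L_0$.

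*(c) Floors $i>j$.* By (22), each gained at least $\lambda a_{j+1}\tau_{j+1}/8$ in slack during phase $j+1$, and has lost none since. Thus

$$
\sum_{i>j}\frac{m_i}{s_i}\le\frac{C\lambda N_ja_{j+1}\vartheta^{2j+2}}{\lambda a_{j+1}\tau_{j+1}}=C\vartheta N_j .
$$

The $y$-component of their force is at most $C\vartheta a_jN_j$.

*(d) Walls and bounds.* The wall slacks are still at least $\frac12\delta^{-6}h$, and the two bounds have slacks at least $\frac12$. By (21), these forces are $O(\delta^3N_0)$.

For $j\ge1$, it follows from (20) that for some $\mu\in[0,\mu_j]$,

$$
-G=N_{j-1}(a_{j-1},0,1)+\mu(\beta_j,0,1)+N_j\big(O(\vartheta a_j),O(\delta^3),O(\vartheta)\big).
$$

For the sum of the first two vectors, the ratio of the $y$-component to the $z$-component lies in $[a_j,a_{j-1}]$. For $j=0$, these two vectors are replaced by $\mu(a_0,0,1)$ with $\mu\asymp N_0$. In all cases (10) holds with

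$$
(1-C\vartheta)a_j\le a\le1.1\,a_j,\qquad |\xi|\le C\delta^3 .
$$

Since $\vartheta=\lambda^2$ and $\epsilon\le\delta^2\le a_j^2/64$, inequality (11) gives

$$
\beta_j^+\le\tfrac12a\left(1-\tfrac14a^2\right)\le\gamma/a\le a_j,\qquad |\xi|/a\le\delta .
$$

This says that $-\mathbf e\in Q_j$, and proves the claim.

*Step 4: the initial point.* Let $x_0$ be the point reached at the end of phase 0. During that phase $\tau$ increased by at least $\frac14$. By Step 2, the walls and the floors $i\ge1$ have slacks bounded below by an absolute constant. So do floor 0 and the two bounds, by (b) and (d). Hence (H3) holds. The orbit of $x_0$ passes through $X$, so $x^\sharp\in U$ and $\Delta(x^\sharp)\ge\delta$. ∎

Call $(h,\zeta)$ *$\delta$-accurate* if the method stops with $\Delta(x^\sharp)<\delta$ on all of $\mathcal P_m$. Let $T(m,\delta)$ be the least worst-case number of accepted steps among $\delta$-accurate pairs.

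**Corollary 1.** *Let $\delta\le c$. Then $T(m,\delta)\le Cm\delta^{-4}$ for every $m$. If $\eta$ and $m$ are as in Theorem 2, then $T(m,\delta)\ge cm\delta^{-4+\eta}$. In particular,*

$$
T(m,\delta)\asymp m\delta^{-4}\qquad\text{whenever }\log m\ge\log^3(1/\delta).
$$

*Proof.* For the upper bound, take $\epsilon=c\delta^2$ and $h=c\delta^3/m$ in Theorem 1 and Lemma 1(i). By Theorem 2, every $\delta$-accurate pair has $\epsilon<\delta^2$ and $h<C\delta^{3-\eta}/m$. Lemma 1(ii) then gives the lower bound. For the last assertion, take $\eta=1/\log(1/\delta)$. Then $\delta^{\eta}$ is a constant, and (18) becomes $\log m\ge C\log^2(1/\delta)\log\log(1/\delta)$. ∎

## 7 A formulation based on a power barrier

**Theorem 3.** *Run (2) with $\Phi=\sum_is_i^{-\omega}$, where $\omega=\log(3m)$. Suppose that $h\le\sqrt\epsilon/K^2$ or that $f$ is linear. Then on $\mathcal P_m$,*

$$
\Delta(x^\sharp)\le C\big(\sqrt\epsilon+\sqrt{\omega h}\big).
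$$

*For $\delta\le c$, suitable fixed parameters give error below $\delta$ in $O(\delta^{-3}\log(3m))$ steps.*

*Proof.* Lemma 1(i) and (6) hold for any barrier. Put $\delta=\Delta(x^\sharp)$, and assume that $\delta\ge A(\sqrt\epsilon+\sqrt{\omega h})$ with $A$ large. Take $\hat x$ and $r\le1/(2K)$ from (9). Then $\Phi(\hat x)$ and $\Phi(x_0)$ are at most $M:=mr^{-\omega}$. We show that if an accepted iterate has $\Phi(x)\le2M$, then $x'$ is accepted and $\Phi(x')\le2M$. This contradicts termination.

The bound $\Phi(x)\le2M$ gives $s_i\ge r/3$. For large $A$, each slack therefore changes during the step by a factor within $1\pm1/(4\omega)$. So $x'$ is accepted and $\Phi(x')\le2\Phi(x)$. This settles the case $\Phi(x)\le M$.

Let $\Phi(x)>M$. Then $\langle v,x-\hat x\rangle>0$ and $\langle u,x-\hat x\rangle\ge\delta/(2K)$. Hence $\rho\ge\delta/(2K^2)$, and (6) applies. By Hölder's inequality,

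$$
S:=\sum_is_i^{-\omega-1}\ge\Phi\,(\Phi/m)^{1/\omega}\ge2K\Phi .
$$

Convexity of the $g_i$ gives

$$
K|G|\ge\langle G,x-x_0\rangle\ge\omega(S/K-\Phi)\ge\omega S/(2K).
$$

Along the step, $\|\nabla^2\Phi\|\le C\omega^2S/r\le C\omega|G|/\delta$. Therefore

$$
\Phi'-\Phi\le-\tfrac16h\rho|G|+Ch^2\omega|G|/\delta\le0 .
$$

For the last assertion, take $\epsilon=c\delta^2$ and $h=c\delta^2/\omega$, and apply Lemma 1(i). ∎

## 8 Conclusion

The continuous-time guarantees of [1] do not depend on the number of constraints, but those of the fixed-step implementation must. On the convex class $\mathcal P_m$, with $\log m\ge\log^3(1/\delta)$, the largest step that guarantees error $\delta$ is of order $\delta^3/m$, and the best worst-case iteration count is of order $m\delta^{-4}$. A power barrier reduces the dependence on $m$ to a logarithm.

The lower bound uses repeated constraints and a worst-case initial point. It concerns fixed $h$ and $\zeta$ with termination at the first violation, and does not cover adaptive steps. The exact worst-case error when $m$ is small compared with the threshold (18) remains open.
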